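\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\title{A Short Proof for the Strategy `min max' in the Rank-Maximal Matching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit the manipulation of rank-maximal matchings by a single applicant $a_1$ who knows all the other preference lists. He must submit a list that contains every post and skips no rank. A strategy `min max' is such a list whose worst outcome for him is as good as possible. Call a post feasible if some such list secures it in every rank-maximal matching.

We give a short, elementary proof of the theorem of Ghosal and Paluch on these strategies. Suppose that the true list of $a_1$ contains a feasible post, and let $p$ be a best one. Then securing $p$ is a strategy `min max'. If $p$ is the only best feasible post, then every strategy `min max' secures it. The proof gives each post a price, namely the loss that its removal causes to the other applicants. A post is feasible exactly when its price is below one explicit threshold. To secure it, $a_1$ lists it first and the other posts by non-increasing price.
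\end{abstract}

\section{Introduction}\label{intro}

We revisit the question of how much one applicant can secure by lying in the rank-maximal matching problem. An instance is a bipartite graph $G=(A\cup P,\mathcal{E})$ of applicants and posts. Every applicant gives his neighbours ranks $1,2,\ldots$, where rank one is the best and ties are allowed. Matchings are compared by their number of rank one edges, then by their number of rank two edges, and so forth. The best matchings in this order are called \emph{rank-maximal}.

The model of manipulation is that of Ghosal and Paluch \cite{GP}. An applicant $a_1$ sees the lists of all the others and then submits a \emph{full} list: it contains every post and skips no rank, although it may have ties. Any rank-maximal matching of the resulting instance may be chosen. A \emph{strategy `min max'} is a full list whose worst outcome, judged by the true preferences of $a_1$, is best possible. A post is \emph{feasible} if some full list gives it to $a_1$ in every rank-maximal matching. It is an \emph{$f$-post} if it is covered by every maximum matching of the rank one edges of the other applicants.

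The main theorem of Ghosal and Paluch \cite[Theorem~2]{GP} concerns the feasible $f$-post $p$ that $a_1$ likes best. It states that the list which their algorithm builds for $p$ is a strategy `min max', and that every strategy `min max' always matches $a_1$ to $p$. Two assumptions are implicit there. The wording takes $p$ to be unique, and the proof uses that $a_1$ strictly prefers $p$ to every non-$f$-post. We state both assumptions, and we show that the conclusion is false whenever either of them fails.

\textbf{Our Contribution:} We give a simpler proof of this theorem. The original proof follows the phases of the algorithm of Irving et al.\ \cite{IKMMP} and studies how the critical rank of an edge changes when another edge is added. It then assembles a list from two-post lists and removes the ties from an optimal list.

We replace these steps by one sorting of the posts. In Section~\ref{properties} each post receives a price that does not depend on the list of $a_1$. Three lemmas of a few lines each show that the feasible posts are those priced below a single threshold. The only combinatorial step is the pigeonhole principle, and ties need no separate treatment. Optimality and uniqueness follow at once (Theorem~\ref{main}). The optimality statement also covers the cases where the best feasible post is not unique or is not an $f$-post. An optimal list is found by $|P|+1$ rank-maximal matching computations and a sort.

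Theorem~\ref{main} applies to every full list that secures $p$, however it was found. The original statement names one particular algorithm, so in Section~\ref{greedy} we also verify that its output is such a list (Theorem~\ref{original}). Only this verification refers to the phases of \cite{IKMMP}, because that algorithm is defined in terms of them. No result of \cite{GP} is used.

{\bf Previous and related work.}
Irving et al.\ \cite{IKMMP} gave a combinatorial algorithm for rank-maximal matchings. It is well known that the problem is also a maximum weight matching problem with steeply decreasing weights, and we use this view in vector form. Our prices are the Vickrey--Clarke--Groves prices, which Leonard \cite{Leonard} studied for the assignment problem. Lemma~\ref{gain} is the standard observation behind them and is not new.

The closest work is \cite{GP}, and we know of no other proof of its theorem. The notions of a feasible post and of a strategy `min max' come from there, as does the fact that non-$f$-posts are feasible. Its $f$-posts are adapted from popular matchings \cite{AIKM}. The idea of filling the ranks after the desired post with posts in high demand also appears in \cite{GP}. A similar idea is used by Tasnim et al.\ \cite{TWGB} for the mechanism that minimizes the average rank. They derive a best response under a simplified cost function and extend it to a heuristic. What we add is the exact threshold and the proof based on it.

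Incentives under related rank-based mechanisms are discussed by Featherstone \cite{Featherstone}, Aksoy et al.\ \cite{Aksoy} and Troyan \cite{Troyan}. P\'apai \cite{Papai} asks when a list with one entry suffices to obtain an object. Such lists are excluded here. Manipulation was studied for popular matchings by Nasre \cite{Nasre}, and for stable matchings with full lists by Teo et al.\ \cite{TST}.

\section{Background}\label{background}

Fix a maximum matching of a bipartite graph. A vertex is \emph{even} (\emph{odd}) if an alternating path of even (odd) length leads to it from a free vertex, and \emph{unreachable} if it is neither. It is standard that these three classes are disjoint and do not depend on the matching, and that a vertex is even exactly when some maximum matching misses it \cite{LP,IKMMP}.

Let $G^-$ be $G$ without $a_1$. In \cite{GP} the $f$-posts are defined as the odd or unreachable posts of the rank one subgraph of $G^-$. These are the posts covered by all maximum matchings of that subgraph, as in Section~\ref{intro}.

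\subsection{Rank-Maximal Matchings}

Let $n=|P|\ge 1$, and fix an integer $r>n$ that bounds all ranks in $G$. We order $\mathbb{Z}^r$ lexicographically. This order is total and compatible with addition, and the unit vectors satisfy
\[
e_1>e_2>\cdots>e_r>0 .
\]
Give each edge of rank $i$ the weight $e_i$. The weight of a matching is its \emph{signature}, and the rank-maximal matchings are those of largest signature. We write $\sigma(K)$ for the largest signature in a graph $K$. Its first coordinate is the size of a maximum matching of the rank one edges of $K$.

\subsection{Lists and Outcomes}

A \emph{list} $L$ assigns ranks $L(q)\in\{1,\ldots,r\}$ to some posts. It is \emph{full} if it ranks every post and the ranks it uses form an initial segment of $1,2,\ldots$ The \emph{options} of $L$ are the posts it ranks and a symbol $\bot$, which stands for being unmatched.

Let $G[L]$ be the instance in which $a_1$ submits $L$. An option is an \emph{outcome} of $L$ if $a_1$ receives it in some rank-maximal matching of $G[L]$. We say that $L$ \emph{forces} $p$ if $p$ is its only outcome. Thus a post is feasible if some full list forces it.

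The \emph{true rank} of a post is its rank in the true list of $a_1$. The option $\bot$ and any posts missing from that list have true rank $\infty$. A strategy `min max' is a full list that minimizes the largest true rank of an outcome.

\section{Properties of a Preference List}\label{properties}

We first measure what it costs the other applicants to give up a post.

\begin{definition}
The \emph{price} of a post $q$ is $c(q)=\sigma(G^-)-\sigma(G^-\setminus\{q\})$. The \emph{gain} of an option of a list $L$ is given by $g_L(q)=e_{L(q)}-c(q)$ and $g_L(\bot)=0$.
\end{definition}

Clearly $c(q)\ge 0$. Deleting a vertex lowers the size of a maximum matching by one if all maximum matchings cover it, and otherwise leaves this size unchanged. Hence the first coordinate of $c(q)$ is $1$ for an $f$-post and $0$ for a non-$f$-post.

\begin{lemma}\label{gain}
The outcomes of a list are exactly its options of largest gain.
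\end{lemma}

\begin{proof}
Among the matchings of $G[L]$ that leave $a_1$ unmatched, the largest signature is $\sigma(G^-)$. Among those that contain $(a_1,q)$, it is $e_{L(q)}+\sigma(G^-\setminus\{q\})$. In both cases it equals $\sigma(G^-)$ plus the gain of the option. \qed
\end{proof}

Number the posts so that $c(q_1)\ge c(q_2)\ge\cdots\ge c(q_n)$. Let $L_p$ be the full list without ties obtained from $(q_1,\ldots,q_n)$ by moving $p$ to the front.

\begin{definition}
The \emph{threshold} is
\[
\tau=\max\bigl(\{0\}\cup\{e_j-c(q_j): 2\le j\le n\}\bigr).
\]
A post $p$ is \emph{cheap} if $e_1-c(p)>\tau$.
\end{definition}

Every non-$f$-post $p$ is cheap, because $e_1-c(p)$ has first coordinate $1$ while $\tau\le e_2$. The next two lemmas show that the cheap posts are the ones that $a_1$ can secure.

\begin{lemma}\label{upper}
If $p$ is cheap, then $L_p$ forces $p$.
\end{lemma}

\begin{proof}
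Let $p=q_i$. Its gain in $L_p$ is $e_1-c(p)>\tau$. The option $\bot$ has gain $0\le\tau$. A post $q_j$ with $j>i$ has rank $j\ge2$, so its gain is at most $\tau$. A post $q_j$ with $j<i$ has a worse rank than $p$ and a price at least $c(p)$, so its gain is smaller than that of $p$. Now apply Lemma~\ref{gain}. \qed
\end{proof}

\begin{lemma}\label{lower}
If all outcomes of a full list $L$ are $f$-posts, then all of them are cheap.
\end{lemma}

\begin{proof}
We first find an option $x$ that is not an $f$-post and has $g_L(x)\ge\tau$. If $\tau=0$, take $x=\bot$. Otherwise $\tau=e_j-c(q_j)>0$ for some $j\ge 2$. Let $x$ be a post among $q_j,\ldots,q_n$ with the smallest rank in $L$. Only $q_1,\ldots,q_{j-1}$ can have a smaller rank than $x$, and $L$ skips no rank, so $L(x)\le j$. Together with $c(x)\le c(q_j)$ this gives $g_L(x)\ge\tau$. Moreover $c(x)\le c(q_j)<e_j\le e_2$, so $x$ is not an $f$-post.

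By assumption $x$ is not an outcome. By Lemma~\ref{gain}, every outcome $p$ therefore satisfies $e_1-c(p)\ge g_L(p)>g_L(x)\ge\tau$. \qed
\end{proof}

\begin{corollary}\label{feasible}
A post is feasible if and only if it is cheap. Every full list has an outcome that is $\bot$ or a feasible post.
\end{corollary}

\begin{proof}
Non-$f$-posts are cheap, so by Lemma~\ref{lower} every full list has an outcome that is $\bot$ or cheap. In particular, a post forced by a full list is cheap. Conversely, cheap posts are feasible by Lemma~\ref{upper}. \qed
\end{proof}

\section{Example of the Best Feasible $f$-Post Not Being Optimal}\label{example}

Let $P=\{x,y,z\}$, and let there be two applicants besides $a_1$, with the lists $(x)$ and $(z,y)$. The $f$-posts are $x$ and $z$, and
\[
c(x)=e_1,\qquad c(z)=e_1-e_2,\qquad c(y)=0 .
\]
Hence $\tau=\max\{0,\,2e_2-e_1,\,e_3\}=e_3$, and the feasible posts are $z$ and $y$.

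Suppose first that the true list of $a_1$ is $(z,y,x)$. When he is truthful, $z$ and $y$ both have gain $e_2$, and he may get either. The list $L_z=(z,x,y)$ lowers the gain of $y$ to $e_3$ and secures his first choice.

Suppose instead that his true list is $(x,y,z)$. When he is truthful he always gets $y$, so he misses his first choice, as is assumed in \cite{GP}. The only feasible $f$-post is $z$, and forcing it is worse than telling the truth. Thus the best feasible $f$-post has to be compared with the non-$f$-posts.

\section{Strategy `min max'}\label{minmax}

We now prove the main theorem for an arbitrary list that forces a best feasible post. Afterwards we apply it to the list constructed in \cite{GP}.

\subsection{Optimality and Uniqueness}

If the true list of $a_1$ contains no feasible post, then by Corollary~\ref{feasible} every full list has an outcome of true rank $\infty$, and there is nothing to optimize. The theorem covers all other instances.

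\begin{theorem}\label{main}
Suppose that the true list of $a_1$ contains a feasible post, and let $p$ be a feasible post of smallest true rank.
\begin{enumerate}
\item Every full list that forces $p$, in particular $L_p$, is a strategy `min max'.
\item Suppose also that $a_1$ strictly prefers $p$ to every non-$f$-post. Then every outcome of every strategy `min max' is a feasible $f$-post with the same true rank as $p$. If $p$ is the only such post, then every strategy `min max' forces $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t<\infty$ be the true rank of $p$. By Corollary~\ref{feasible}, every full list has an outcome of true rank at least $t$. A full list that forces $p$ attains this bound, and $L_p$ is such a list by Corollary~\ref{feasible} and Lemma~\ref{upper}. This proves the first part.

Consequently, all outcomes of a strategy `min max' have true rank at most $t$. Under the assumption of the second part they are all $f$-posts. By Lemma~\ref{lower} they are all cheap, hence feasible, and so their true rank is exactly $t$. \qed
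\end{proof}

\begin{remark}
The uniqueness sentence of the abstract must be read with the assumption of the second part, which makes $p$ an $f$-post, as it is in \cite{GP}. Without this restriction that sentence is false. For example, let $P=\{x,y\}$, and let $a_1$ and one other applicant both have the true list $(x,y)$. Then $c(x)=e_1-e_2$, $c(y)=0$ and $\tau=e_2$, so the non-$f$-post $y$ is the only feasible post. The true list is a strategy `min max', yet both $x$ and $y$ are its outcomes.
\end{remark}

Algorithm~\ref{sorted} summarizes the construction. It computes one rank-maximal matching in $G^-$ and one in each graph $G^-\setminus\{q\}$.

\begin{algorithm}
\caption{Strategy `min max' by sorting}\label{sorted}
\begin{algorithmic}[1]
\State Compute the prices, sort the posts by non-increasing price and compute $\tau$
\If{the true list of $a_1$ contains no cheap post}
  \State \Return any full list
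\EndIf
\State $p\gets$ a cheap post of smallest true rank
\State \Return $L_p$
\end{algorithmic}
\end{algorithm}

\subsection{The Algorithm of Ghosal and Paluch}\label{greedy}

It remains to check that the list built in \cite[Section~5.2, Algorithm~3]{GP} also forces $p$. In the two lemmas below we fix a post $p$ with $e_1-c(p)>0$. Every feasible post has this property.

For $2\le i\le n$, call a post $q\ne p$ \emph{safe at rank $i$} if the two-post list with $p$ at rank one and $q$ at rank $i$ forces $p$. The algorithm is greedy. It puts $p$ first, and for $i=2,\ldots,n$ it gives rank $i$ to an unused post that is safe at rank $i$. If there is no such post, it fails. It saves some of the safety tests by shortcuts, which we treat after the next lemma.

\begin{lemma}\label{greedylemma}
Whichever safe posts are chosen, the greedy procedure succeeds if and only if $p$ is feasible. If it succeeds, its list forces $p$.
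\end{lemma}

\begin{proof}
By Lemma~\ref{gain}, $q$ is safe at rank $i$ exactly when $e_i-c(q)<e_1-c(p)$. Hence in a completed list $p$ is the only option of largest gain, and the list forces $p$. If $p$ is feasible, then $L_p$ forces $p$, so the $i-1$ posts at ranks $2,\ldots,i$ of $L_p$ are all safe at rank $i$. At most $i-2$ of them have been used before step $i$, so this step succeeds. \qed
\end{proof}

The shortcuts refer to the \emph{reduced graphs} $K'_1,\ldots,K'_r$ of an instance $K$. The graph $K'_1$ consists of the rank one edges. To obtain $K'_{i+1}$ from $K'_i$, delete the edges that join an odd vertex to an odd or unreachable one, and add the rank $i+1$ edges whose endpoints are even in all of $K'_1,\ldots,K'_i$. We need one result of Irving et al.\ \cite{IKMMP}:
\begin{itemize}
\item[$(\ast)$] For every $i$, the edges of rank at most $i$ in any rank-maximal matching of $K$ form a maximum matching of $K'_i$.
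\end{itemize}

Let $K$ be the instance in which $a_1$ lists only $p$, at rank one. The \emph{critical rank} $\kappa(q)$ of $q\ne p$ is the least $i$ such that $a_1$ or $q$ is not even in $K'_i$, or $r+1$ if there is no such $i$. At step $i$ the algorithm of \cite{GP} accepts a post with $\kappa(q)<i$ without a test, tests posts with $\kappa(q)=i$, and ignores posts with $\kappa(q)>i$. If $a_1$ is unreachable in $K'_k$, it fills the ranks after $k$ arbitrarily. This is a case of the first rule, since then $\kappa(q)\le k$ for all $q$. The next lemma shows that these rules implement the greedy procedure.

\begin{lemma}\label{shortcuts}
Let $q\ne p$ and $2\le i\le n$. If $\kappa(q)<i$, then $q$ is safe at rank $i$. If $\kappa(q)>i$, then it is not.
\end{lemma}

\begin{proof}
Let $H$ be $K$ with the edge $(a_1,q)$ added at rank $i$. Then $H'_j=K'_j$ for all $j<i$. If $\kappa(q)<i$, the new edge is not in $H'_i$, so by $(\ast)$ the post $q$ is not an outcome. Neither is $\bot$, because $p$ has positive gain. Thus $q$ is safe.

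If $\kappa(q)>i$, then $H'_i$ is $K'_i$ together with the new edge, and both its endpoints are even in $K'_i$. Fix a maximum matching of $K'_i$ and take even alternating paths from free vertices to $a_1$ and to $q$. On the first path the applicants are even and the posts are odd, and on the second it is the other way round. So the paths are disjoint, and the new edge joins them into an augmenting path. Hence every maximum matching of $H'_i$ contains $(a_1,q)$, and by $(\ast)$ the post $q$ is not safe. \qed
\end{proof}

We can now state the theorem of \cite{GP} in its original form, together with the exact condition under which it holds.

\begin{theorem}\label{original}
Let $p$ be a feasible $f$-post on the true list of $a_1$. Suppose that $a_1$ strictly prefers $p$ to every other feasible $f$-post and to every non-$f$-post. Then the algorithm of Ghosal and Paluch, run for $p$, outputs a strategy `min max', and under every strategy `min max' all rank-maximal matchings match $a_1$ to $p$. If the supposition fails, then so does the conclusion.
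\end{theorem}

\begin{proof}
By Lemmas~\ref{greedylemma} and~\ref{shortcuts}, the algorithm outputs a full list that forces $p$. Under the supposition, both claims follow from Theorem~\ref{main}.

If the supposition fails, then some feasible post $p'\ne p$ is at least as good for $a_1$ as $p$, because non-$f$-posts are feasible. If the output of the algorithm is a strategy `min max', then so is $L_{p'}$, which never matches $a_1$ to $p$. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIKM}
Abraham, D.J., Irving, R.W., Kavitha, T., Mehlhorn, K.: Popular matchings. SIAM J. Comput. 37(4), 1030--1045 (2007)

\bibitem{Aksoy}
Aksoy, S., Azzam, A.A., Coppersmith, C., Glass, J., Karaali, G., Zhao, X., Zhu, X.: School choice as a one-sided matching problem: cardinal utilities and optimization. arXiv:1304.7413 (2013)

\bibitem{Featherstone}
Featherstone, C.R.: A rank-based refinement of ordinal efficiency and a new (but familiar) class of ordinal assignment mechanisms. Working paper (2011)

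\bibitem{GP}
Ghosal, P., Paluch, K.: Manipulation strategies for the rank-maximal matching problem. arXiv:1710.11462 (2017)

\bibitem{IKMMP}
Irving, R.W., Kavitha, T., Mehlhorn, K., Michail, D., Paluch, K.: Rank-maximal matchings. ACM Trans. Algorithms 2(4), 602--610 (2006)

\bibitem{Leonard}
Leonard, H.B.: Elicitation of honest preferences for the assignment of individuals to positions. J. Polit. Econ. 91(3), 461--479 (1983)

\bibitem{LP}
Lov\'asz, L., Plummer, M.D.: Matching Theory. North-Holland (1986)

\bibitem{Nasre}
Nasre, M.: Popular matchings: structure and cheating strategies. In: Proc. STACS (2013)

\bibitem{Papai}
P\'apai, S.: Singleton-attainability and transparent access in matching. arXiv:2609.27293 (2026)

\bibitem{TWGB}
Tasnim, M., Weesie, Y., Ghebreab, S., Baak, M.: Strategic manipulation of preferences in the rank minimization mechanism. Auton. Agents Multi-Agent Syst. 38(2), article 44 (2024)

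\bibitem{TST}
Teo, C.P., Sethuraman, J., Tan, W.P.: Gale--Shapley stable marriage problem revisited: strategic issues and applications. Manag. Sci. 47(9), 1252--1267 (2001)

\bibitem{Troyan}
Troyan, P.: Non-obvious manipulability of the rank-minimizing mechanism. arXiv:2206.11359 (2022)

\end{thebibliography}

\section*{Correction to the Abstract}

The uniqueness sentence of the abstract omits an assumption, as noted in the remark after Theorem~\ref{main}. It should read: ``If $p$ is the only best feasible post \emph{and is an $f$-post}, then every strategy `min max' secures it.'' This is the case treated in \cite{GP}. The introduction and Theorems~\ref{main} and~\ref{original} include the assumption and stand as stated.

\end{document}
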